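\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Parity Barrier for the Semidefinite Sieve on Every Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brady introduced a semidefinite hierarchy that bounds the sifted subsets of an arbitrary finite set. We determine how well it can do on the most favorable set. On no set of $N$ integers can level $N^{o(1)}$ prove a bound for admissible subsets below $(2-o(1))N/\log N$. At level $k=N^\theta$, for $\theta$ small and $k\ge(\log N)^{20}$, the best constant over all sets is $2-\Theta(\theta\log(1/\theta))$, so some sets do break the barrier. For the first level we prove a sharp inequality of sphere-packing type, valid for arbitrary partitions.

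These results concern the hierarchy without the extra nonnegative matrix that Brady adds for the Larger Sieve. With that matrix we prove the barrier at level $N^{o(1)}$ with $1.32$ in place of $2$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $Z$ is a set of $N$ integers. A subset of $Z$ is \emph{admissible} if it misses a congruence class modulo each prime. Brady \cite{brady} proposed bounding the size of such subsets by adding up quadratic inequalities, each of which is valid on account of a few primes. Write $\nu_k(Z)$ for the best bound available when each inequality may use at most $k$ primes (see Definition \ref{d-nu}). We call this the $k$th \emph{level} of the hierarchy.

The framework contains the Large Sieve, which gives $(2+o(1))N/\log N$ for an interval. It is designed for arbitrary sets, however, and it is free to exploit any structure they may have. Brady shows that when the congruence conditions are completely independent on $Z$, the first level already gives the exact answer. He also asks whether the higher levels are needed for good results. We study how far this advantage can go.

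\begin{prob}
How small can $\nu_k(Z)$ be, as $Z$ ranges over all sets of $N$ integers?
\end{prob}

\begin{thm}\label{t-main}
There are absolute constants $c,C,\theta_0>0$ such that the following hold for large $N$, the minima being over all sets of $N$ integers.
\begin{itemize}
\item[(a)] At the first level,
\[
\min_Z\nu_1(Z)=\frac{2N}{\log N+O(1)}.
\]
\item[(b)] If $(\log N)^{20}\le k\le N^{\theta_0}$ and $k=N^\theta$, then
\[
\Big(2-C\theta\log\frac1\theta\Big)\frac N{\log N}\ \le\ \min_Z\nu_k(Z)\ \le\ \Big(2-c\theta\log\frac1\theta\Big)\frac N{\log N}.
\]
\end{itemize}
In particular, $\min_Z\nu_k(Z)\sim2N/\log N$ if and only if $k=N^{o(1)}$.
\end{thm}

The last assertion follows from (a) and (b) because $\nu_k$ is nonincreasing in $k$. So, whatever the set, a fixed saving in the constant $2$ requires a single inequality involving $N^{\Omega(1)}$ primes. Checking such an inequality by the procedure of \cite{brady} means examining $\exp(N^{\Omega(1)})$ submatrices. For a random set the true constant is $e^{-\gamma}$ (Example \ref{e-random}), so there the levels $N^{o(1)}$ lose a factor of at least $2e^\gamma-o(1)$.

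The constant $2$ is familiar from Selberg's parity problem \cite{selberg}, but his example does not apply here. It replaces the sifted sequence by another with similarly small remainder terms, whereas the semidefinite program is given $Z$ exactly. Granville \cite{granville} found intervals with admissible subsets of size $(2-o(1))N/\log N$ assuming infinitely many Siegel zeros, a hypothesis whose failure has since been announced in \cite{openai}. It is also classical that the analytic large sieve inequality with constant $O(N)$ cannot hold for moduli much beyond $\sqrt N$, as one sees by taking traces. That observation limits one particular family of matrices. We have to deal with all the matrices in the framework, with no information about the distribution of $Z$.

Section \ref{s-framework} recalls the framework and shows that the Large Sieve, composite moduli included, already lies in its first level. In Section \ref{s-first} we prove a sharp lower bound for the first level, for arbitrary partitions, and deduce a converse to Brady's theorem on independent partitions.

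Section \ref{s-higher} contains the main construction, which bounds all levels for arbitrary partitions with at least three parts. In Section \ref{s-primes} we apply it to the removal of any bounded number of classes modulo each prime. The conclusion is that no set lets level $N^{o(1)}$ do asymptotically better than the Large Sieve does on an interval. The sets giving the upper bound in Theorem \ref{t-main}(b) are built in Section \ref{s-example}. They are not intervals, and we prove no new upper bound for admissible tuples in an interval.

Up to that point we leave out the entrywise nonnegative matrix that is added in \cite{brady} to capture the Larger Sieve. In Section \ref{s-larger} we allow it, and obtain the weaker constant $1.32$.

\subsection{Notation}

A partition $p$ of a set $Z$ of size $N$ is a map $n\mapsto n_p$ from $Z$ to a finite set $\Omega_p$ of size $|p|\ge2$. Its parts are the fibers, which may be empty. As in \cite{brady}, subsets $d$ of a finite collection $\cP$ of partitions are treated like squarefree numbers. Thus $1$ is the empty set, $\omega(d)$ is the number of elements of $d$, and $\phi(d)=\prod_{p\in d}(|p|-1)$. For sets of integers the partitions are given by the primes, and all sums over $d$ are over squarefree numbers.

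We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite order. The matrix $E_p\succeq0$ has $(n,n')$ entry $1$ if $n_p=n'_p$, and $0$ otherwise.

\section{The semidefinite framework and the Large Sieve}\label{s-framework}

We remove $\kappa_p<|p|$ parts of each $p\in\cP$. Unless we say otherwise, $\kappa_p=1$.

\begin{defn}\label{d-nu}
Let $\cA_d$ be the convex cone generated by the matrices $xx^T$, where $x\in\RR^Z$ vanishes on at least $\kappa_p$ parts of each $p\in d$. Call $A$ \emph{feasible at level $k$} if $A\in\cA_d$ whenever $\omega(d)\le k$. Put
\[
\nu_k=\max\Big\{\frac{\Tr(AJ)}{\Tr(A)}\ :\ A\ne0\text{ is feasible at level }k\Big\}.
\]
\end{defn}

The cone $\cA_d$ is closed. Its dual $\cB_d$ consists of the symmetric $B$ with $x^TBx\ge0$ for all $x$ as above. A proof in Brady's framework that sifted sets have size at most $\lambda$ is an identity
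\begin{equation}\label{proof}
\sum_{\omega(d)\le k}B^d+J=\lambda I,\qquad B^d\in\cB_d.
\end{equation}
Pairing \eqref{proof} with a feasible $A$ shows that $\lambda\ge\nu_k$. By semidefinite duality \cite[Theorem 1]{brady}, $\nu_k$ is the infimum of such $\lambda$.

Since $xx^T\circ yy^T=(x\circ y)(x\circ y)^T$, we have
\begin{equation}\label{schur}
\cA_d\circ\cA_{d'}\subseteq\cA_{d\cup d'}.
\end{equation}
In particular $\cA_d$ is closed under entrywise multiplication by positive semidefinite matrices. This lets us dispose of any of the partitions by sifting at random.

\begin{prop}\label{p-split}
If $\cP$ is the disjoint union of $\cP_0$ and $\cP_1$, and $V=\prod_{p\in\cP_0}(1-\kappa_p/|p|)$, then $\nu_k(\cP)\ge V\nu_k(\cP_1)$.
\end{prop}
\begin{proof}
Remove $\kappa_p$ uniformly random parts of each $p\in\cP_0$, independently, and let $x$ be the indicator of what remains. Then $A_0=\EE\,xx^T$ lies in $\cA_{\cP_0}$, has diagonal entries $V$, and satisfies $A_0\succeq V^2J$. If $A$ is feasible for $\cP_1$, then $A\circ A_0$ is feasible for $\cP$ by \eqref{schur}. It has trace $V\Tr(A)$, and $A\circ A_0\succeq V^2A$.
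\end{proof}

The next proposition is Montgomery's induction on the number of prime factors \cite{montgomery}. We allow auxiliary partitions, which will be needed in Section \ref{s-example}. For a partition $b$ put $C_b=|b|E_b-J$, so that $C_b(n,n')=\sum_ff(n_b)f(n'_b)$, where $f$ runs over a real orthonormal basis of the mean-zero functions on the uniform probability space $\Omega_b$. For a set $e$ of partitions, let $C_e\succeq0$ be the entrywise product of the $C_b$ with $b\in e$, with $C_1=J$.

\begin{prop}\label{p-large}
Let $\cQ$ be a finite collection of partitions of $Z$. Suppose that for each $b\in\cQ$ there are $\rho_b\in[0,1)$ and $d_b\subseteq\cP$ with $\omega(d_b)\le k$, such that any set which misses $\kappa_p$ parts of each $p\in d_b$ misses at least $\rho_b|b|$ parts of $b$. Put $g(e)=\prod_{b\in e}\rho_b/(1-\rho_b)$. Then for any weights $c_e\ge0$,
\[
\nu_k\sum_{e\subseteq\cQ}c_eg(e)\le\Big\|\sum_{e\subseteq\cQ}c_eC_e\Big\|_{op}.
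\]
\end{prop}
\begin{proof}
If $x$ vanishes on at least $\rho_b|b|$ parts of $b$, then $x^TJx\le(1-\rho_b)|b|\,x^TE_bx$ by Cauchy--Schwarz. Hence $C_b-g(b)J\in\cB_{d_b}$. If $A$ is feasible and $b\in e$, then $A\circ C_{e\setminus b}\in\cA_{d_b}$. Pairing these two matrices gives $\Tr(AC_e)\ge g(b)\Tr(AC_{e\setminus b})$. By induction $\Tr(AC_e)\ge g(e)\Tr(AJ)$, and we finish by summing over $e$.
\end{proof}

Taking $\cQ=\cP$ and $k=1$ places the Large Sieve in the first level.

\section{The first level of the hierarchy}\label{s-first}

To construct feasible matrices we need a test for membership in $\cA_p$. Call a matrix \emph{block diagonal} if its $(n,n')$ entry vanishes whenever $n_p\ne n'_p$.

\begin{lem}\label{l-condition}
If $D\succeq0$ is block diagonal and $D\preceq A\preceq\phi(p)^2D$, then $A\in\cA_p$.
\end{lem}

When all parts are singletons, $\cA_p$ is the cone of matrices of factor width at most $|p|-1$. In that case the lemma follows from an eigenvalue bound of Blekherman, Dey, Shu and Sun \cite[Corollary 1]{bdss}; see also \cite{jmpp}. We need the same constant for parts of any size.

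\begin{proof}
As $\cA_p$ is closed, we may add a small multiple of $I$ to both $A$ and $D$ and assume that $D$ is invertible. Congruence by $D^{\pm1/2}$ preserves $\cA_p$, so we may take $D=I$. Put $m=|p|$. Let $B\in\cB_p$ have positive and negative parts $B_\pm\succeq0$. We have
\[
\Tr(AB)\ge\Tr(B_+)-(m-1)^2\Tr(B_-),
\]
and it is enough to show that the right hand side is nonnegative. We may assume $B_-\ne0$.

Let the columns of $U$ be an orthonormal basis for the range of $B_-$, and put $\Pi=I-UU^T$. Let $P_c$ be the coordinate projection onto the part $c$. The matrices $T_c=U^TP_cU$ sum to $I$. They are positive definite, since a vector with $x^TBx<0$ cannot vanish on a part. So the matrices $U_c=P_cUT_c^{-1/2}$ are isometries with mutually orthogonal ranges. Put
\[
X_c=(I-P_c)UT_c^{-1/2},\qquad Y=\sum_cX_cX_c^T\in\cA_p.
\]
From $\Pi X_c=-\Pi U_c$ we get $\Pi Y\Pi\preceq I$. From $T_c^{-1}\succeq2mI-m^2T_c$ we get
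\[
U^TYU=\sum_c\big(T_c^{-1}-2I+T_c\big)\succeq(m-1)^2I.
\]
Therefore $0\le\Tr(YB)\le\Tr(B_+)-(m-1)^2\Tr(B_-)$.
\end{proof}

\begin{defn}
Form a list to which each $d\subseteq\cP$ contributes $\phi(d)$ copies of the number $\phi(d)^{-2}$. Let $W(r)$ be the sum of its $r$ largest terms, or of all its terms if there are fewer than $r$.
\end{defn}

\begin{thm}\label{t-first}
For any $Z$ and $\cP$, if the image of $Z$ in $\prod_p\Omega_p$ has $r$ elements, then
\[
\nu_1\ge\frac N{W(r)}\ge\frac N{W(N)}.
\]
\end{thm}
\begin{proof}
For $t>0$, let $V_t\subseteq\RR^Z$ be spanned by the functions which depend only on $(n_p)_{p\in d}$ for some $d$ with $\phi(d)\le t$. Thus $V_t=0$ for $t<1$. Let $\Pi_t$ be the orthogonal projection onto $V_t$, and put
\[
A=\int_0^\infty\Pi_t\,\frac{2\,dt}{t^3}.
\]
Fix $p$ and put $V'_t=\sum_cP_cV_t$, with $P_c$ as above. The projection onto $V'_t$ is block diagonal, and
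\[
V_t\subseteq V'_t\subseteq V_{\phi(p)t}.
\]
Integrating these projections in the same way gives a block diagonal $A'$ with $A\preceq A'\preceq\phi(p)^2A$. Lemma \ref{l-condition}, with $D=A'/\phi(p)^2$, shows that $A\in\cA_p$. So $A$ is feasible at level $1$.

The constants lie in $V_1$, so $A$ fixes them and $\Tr(AJ)=N$. Expanding in products of mean-zero functions of the coordinates, we see that $\dim V_t\le\sum_{\phi(d)\le t}\phi(d)$. This is the number of terms in our list which are at least $t^{-2}$. Also $\dim V_t\le r$, so
\[
\Tr(A)\le\int_0^\infty\min\Big(r,\sum_{\phi(d)\le t}\phi(d)\Big)\frac{2\,dt}{t^3}=W(r).\qedhere
\]
\end{proof}

\begin{ex}
Suppose that $\sum_{\phi(d)\le t}C_d=NI$ for some $t$. Comparing diagonals gives $\sum_{\phi(d)\le t}\phi(d)=N$, so Proposition \ref{p-large} shows that Theorem \ref{t-first} holds with equality. This happens in Brady's toy case $Z=\prod_p\Omega_p$. It also happens when $Z$ is the dual of a perfect linear code, partitioned by its coordinates, since then the words in a Hamming ball represent each character of $Z$ exactly once.
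\end{ex}

\begin{cor}
If the first level proves the bound $N\prod_p(1-1/|p|)$, then $Z$ maps onto $\prod_p\Omega_p$.
\end{cor}
\begin{proof}
The list has $\prod_p|p|$ terms, all positive, and their sum is $\prod_p(1-1/|p|)^{-1}$.
\end{proof}

\begin{cor}\label{c-first}
Every set of $N$ integers has $N/\nu_1\le\frac12\log N+O(1)$.
\end{cor}
\begin{proof}
Primes above $N$ have an empty class and impose no condition. Put $Q=\sqrt N$. The terms of the list which are smaller than $1/N$ contribute at most $1$ to $W(N)$. Hence, by standard estimates,
\[
W(N)\le1+\sum_{\phi(d)\le Q}\frac1{\phi(d)}\le1+\sum_{d\le Q}\frac1{\phi(d)}+\sum_{d>Q}\frac Q{\phi(d)^2}=\log Q+O(1).\qedhere
\]
\end{proof}

\section{The higher levels}\label{s-higher}

Lemma \ref{l-condition} treats one partition at a time, so the higher levels need a different construction. Throughout this section each $|p|\ge3$, and $\Lambda=\prod_p(1+1/\phi(p))$.

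Think of a point $a\in\prod_p\Omega_p$ as a choice of parts to remove. Let $H=\bigotimes_pL^2(\Omega_p)$ be the space of functions of $a$, with the uniform probability measure. For $c\in\Omega_p$ with indicator function $\one_c$, put $u_{p,c}=(\one-|p|\one_c)/\phi(p)$. This function has mean zero and squared norm $1/\phi(p)$. For $n\in Z$ define
\[
w_n=\bigotimes_p(\one+u_{p,n_p})=\sum_{d\subseteq\cP}w_{n,d},\qquad w_{n,d}=\bigotimes_{p\in d}u_{p,n_p}\bigotimes_{p\notin d}\one.
\]
Thus $w_n(a)=\Lambda$ if $n$ survives the choice $a$, and $w_n(a)=0$ otherwise. For fixed $n$ the $w_{n,d}$ are orthogonal, with $\|w_{n,d}\|^2=1/\phi(d)$. To a real symmetric operator $\Gamma$ on $H$ we attach the matrix
\[
K[\Gamma]=\big(\langle w_n,\Gamma w_{n'}\rangle\big)_{n,n'\in Z}.
\]

\begin{lem}\label{l-commute}
If $\Gamma\succeq0$ commutes with multiplication by every function of $(a_p)_{p\in d}$, then $K[\Gamma]\in\cA_d$.
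\end{lem}
\begin{proof}
Put $x_a(n)=(\Gamma^{1/2}w_n)(a)$, so that $K[\Gamma]=\EE_a\,x_ax_a^T$. Let $p\in d$. Multiplication by the indicator of $a_p=n_p$ kills $w_n$ and commutes with $\Gamma^{1/2}$. Hence $x_a(n)=0$ whenever $n_p=a_p$.
\end{proof}

The matrix $K=K[I]\in\cA_\cP$ corresponds to sifting at random. We will lower its trace with an operator $\Gamma$ which nearly fixes $\one$, but nearly kills the part of each $w_n$ coming from large $d$. This operator will satisfy the hypothesis of Lemma \ref{l-commute} only approximately. Repairing an approximate solution by mixing in an interior point is a familiar device in integrality gap constructions (see \cite{rs}), and the next lemma supplies the interior point we need.

\begin{lem}\label{l-interior}
There is a matrix $K^\sharp$ with positive entries and diagonal entries at most $\Lambda^4$, such that $K^\sharp+Y\in\cA_\cP$ whenever $-K\preceq Y\preceq K$.
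\end{lem}
\begin{proof}
Put $h_p=1/\phi(p)\le\frac12$. Let $L^\pm$ be the entrywise product of the matrices $J\pm h_pE_p$ over all $p$. Expanding the products shows that $L^+\pm L^-\succeq0$. Hence
\begin{equation}\label{interior}
L^+\circ K+L^-\circ Y=\tfrac12(L^++L^-)\circ(K+Y)+\tfrac12(L^+-L^-)\circ(K-Y)\succeq0.
\end{equation}
The entry $K(n,n')$ is a product over $p$, with factor $1+h_p$ if $n_p=n'_p$ and $1-h_p^2$ otherwise. So $K\circ L^-=\alpha J$, where $\alpha=\prod_p(1-h_p^2)$. Multiplying \eqref{interior} entrywise by $K/\alpha$ and using \eqref{schur}, we see that $K^\sharp=\alpha^{-1}K\circ L^+\circ K$ has the required property. Its diagonal entries are $\prod_p(1+h_p)^2/(1-h_p)$, and $(1-h)^{-1}\le(1+h)^2$ for $0\le h\le\frac12$.
\end{proof}

We will build $\Gamma$ out of the following operators. Each one is multiplicatively close to a multiplication operator and has value exactly $1$ on $\one$. Even so, it dominates a vector in which $u_{p,c}$ has been amplified by a factor proportional to $|p|$.

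\begin{lem}\label{l-local}
Let $0<\eta\le\frac13$, $c\in\Omega_p$ and $|z|=1$. There are a Hermitian operator $T=T_p(c,z)$ and a positive multiplication operator $D=D_p(c)$ on $L^2(\Omega_p)$ such that
\begin{itemize}
\item[(i)] $\langle\one,T\one\rangle=1$, and $T_p(c,\bar z)$ is the complex conjugate of $T_p(c,z)$,
\item[(ii)] $T\succeq vv^*$, where $v=\one+z\eta^2\phi(p)u_{p,c}$,
\item[(iii)] $(1-3\eta)D\preceq T\preceq(1+3\eta)D$.
\end{itemize}
\end{lem}
\begin{proof}
Put $s=\eta\phi(p)u_{p,c}$ and $f=s-\eta\one=-\eta|p|\one_c$. Define
\[
T=I+ss^*+\eta(zs\one^*+\bar z\one s^*),\qquad D=I+ff^*.
\]
Since $f$ is supported on one point, $D$ is a multiplication operator. Part (i) follows from $s\perp\one$. For (ii), we have $T-vv^*=I-\one\one^*+(1-\eta^2)ss^*\succeq0$. For (iii), put $\xi=\eta(1+\bar z)$, so that $|\xi|\le2\eta$ and
\[
T=I+(f+\xi\one)(f+\xi\one)^*-\eta^2\one\one^*.
\]
Then for every $x$,
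\[
|\langle x,(T-D)x\rangle|\le4\eta|\langle f,x\rangle|\,\|x\|+3\eta^2\|x\|^2\le3\eta\big(\|x\|^2+|\langle f,x\rangle|^2\big)=3\eta\langle x,Dx\rangle.\qedhere
\]
\end{proof}

\begin{thm}\label{t-higher}
Let $\cP$ be any finite collection of partitions of $Z$ with each $|p|\ge3$. Let $k\ge1$ and $0<\delta\le1$, and put $\psi(d)=(\delta/(6k))^{2\omega(d)}\phi(d)$. Then
\[
\frac N{\nu_k}\le S+9\delta\Lambda^4,\qquad\text{where}\quad S=\sum_{\psi(d)\le\sqrt N/\delta^2}\frac1{\phi(d)}.
\]
\end{thm}
\begin{proof}
Put $\eta=\delta/(6k)$ and $R=\sqrt N/\delta^2$, so that $\psi(p)=\eta^2\phi(p)$. Let $\tau$ be a standard Cauchy random variable, so that $\EE\,t^{i\tau}=\min(t,1/t)$ for $t>0$. Define
\[
M=\frac{\delta^2}N\sum_{n\in Z}\EE\bigotimes_pT_p\big(n_p,\psi(p)^{i\tau}\big),\qquad\Gamma=(I+M)^{-1},\qquad A=K[\Gamma]+\delta K^\sharp.
\]
We have $M\succeq0$, so $0\preceq\Gamma\preceq I$. By Lemma \ref{l-local}(i) and the symmetry of $\tau$, the operator $M$ is real and
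\begin{equation}\label{vacuum}
\langle\one,M\one\rangle=\delta^2.
\end{equation}

First we show that $A$ is feasible. Let $\omega(d)\le k$. Define $M_d$ in the same way as $M$, but with $D_p(n_p)$ in place of $T_p$ for each $p\in d$, and put $\Gamma_d=(I+M_d)^{-1}$. By Lemma \ref{l-commute}, $K[\Gamma_d]\in\cA_d$. Tensor products preserve inequalities between positive semidefinite operators, so Lemma \ref{l-local}(iii) gives
\[
(1-3\eta)^k(I+M_d)\preceq I+M\preceq(1+3\eta)^k(I+M_d).
\]
Inverting, we get $(1-3\eta)^k\Gamma\preceq\Gamma_d\preceq(1+3\eta)^k\Gamma$. As $3\eta k=\delta/2$, it follows that $\pm(\Gamma-\Gamma_d)\preceq\delta I$, and so $\pm K[\Gamma-\Gamma_d]\preceq\delta K$. By Lemma \ref{l-interior},
\[
A=K[\Gamma_d]+\big(\delta K^\sharp+K[\Gamma-\Gamma_d]\big)\in\cA_d.
\]

Next we bound $\Tr(AJ)$ from below. Put $w=\sum_nw_n$. Then $\langle w,\one\rangle=N$, so Cauchy--Schwarz and \eqref{vacuum} give
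\[
N^2\le\langle w,\Gamma w\rangle\,\langle\one,(I+M)\one\rangle\le(1+\delta^2)\Tr(AJ).
\]

Finally we bound the diagonal of $A$. Fix $n$, and put
\[
v_n(\tau)=\bigotimes_p\big(\one+\psi(p)^{1+i\tau}u_{p,n_p}\big)=\sum_d\psi(d)^{1+i\tau}w_{n,d}.
\]
Averaging over $\tau$ picks out the part of $w_n$ with $d$ large. Precisely, put
\[
w_n^+=\EE\,R^{-1-i\tau}v_n(\tau)=\sum_d\min\Big(\frac{\psi(d)^2}{R^2},1\Big)w_{n,d},
\]
so that $\|w_n-w_n^+\|^2\le S$. By Cauchy--Schwarz and Lemma \ref{l-local}(ii),
\[
w_n^+(w_n^+)^*\preceq\frac1{R^2}\,\EE\,v_n(\tau)v_n(\tau)^*\preceq\frac N{\delta^2R^2}M=\delta^2M\preceq\delta^2\Gamma^{-1}.
\]
This is the step that determines the cutoff $\sqrt N$. It gives $\|\Gamma^{1/2}w_n^+\|\le\delta$, and hence
\begin{equation}\label{diagonal}
\|\Gamma^{1/2}w_n\|\le\sqrt S+\delta.
\end{equation}
Since $S\le\Lambda$, we obtain $\Tr(A)\le N(S+4\delta\Lambda^4)$. Altogether,
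\[
\frac N{\nu_k}\le\frac{N\Tr(A)}{\Tr(AJ)}\le(1+\delta^2)(S+4\delta\Lambda^4)\le S+9\delta\Lambda^4.\qedhere
\]
\end{proof}

\section{Sifting by primes}\label{s-primes}

Fix an integer $\kappa\ge1$. In this section $Z$ is a set of $N$ integers, and we remove $\kappa_p$ classes modulo each prime, where $0\le\kappa_p\le\min(\kappa,p-1)$. We assume that $N$ is large in terms of $\kappa$, and implied constants may depend on $\kappa$. Primes with $p>2N$ or $\kappa_p=0$ impose no condition, so we discard them. Put
\[
g(d)=\prod_{p\mid d}\frac{\kappa_p}{p-\kappa_p},\qquad G=\sum_{d\le\sqrt N}g(d).
\]
When every $\kappa_p=1$ we have $G=\frac12\log N+O(1)$. We need two standard estimates.

\begin{lem}\label{l-short}
Let $f$ be multiplicative and supported on the divisors of $\prod_{p\le2N}p$, with $0\le f(p)\ll1/p$. Then for $x,y\ge2$,
\[
\sum_{x<d\le xy}f(d)\ll\frac{\log y}{\log x}\prod_p(1+f(p)).
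\]
Moreover, $\prod_{p\le2N}(1+g(p))\ll G$.
\end{lem}
\begin{proof}
Writing $\log d=\sum_{p\mid d}\log p$, we have
\[
\log x\sum_{x<d\le xy}f(d)\le\sum_ef(e)\sum_{x/e<p\le xy/e}f(p)\log p,
\]
and the inner sum is $O(\log y)$ by Mertens' estimate.

For the second claim put $z=N^{1/(8\kappa)}$. Form a random $d$ by including each $p\le z$ independently with probability $\kappa_p/p$. Each value of $d$ occurs with probability $g(d)/\prod_{p\le z}(1+g(p))$. Since $\EE\log d\le\frac18\log N+O(1)$, Markov's inequality gives $G\ge\frac12\prod_{p\le z}(1+g(p))$. The primes in $(z,2N]$ contribute a bounded factor.
\end{proof}

\begin{thm}\label{t-primes}
If $\log N\le k\le\sqrt N$ and $k=N^\theta$, then every set $Z$ of $N$ integers satisfies
\[
\frac N{\nu_k}\le\Big(1+O\Big(\theta\log\frac1\theta\Big)\Big)G.
\]
\end{thm}
\begin{proof}
Proposition \ref{p-split} with $\cP_1$ empty, together with Lemma \ref{l-short}, gives $N/\nu_k\ll G$. So we may assume that $\theta$ is small. Put
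\[
\delta=\theta^{4\kappa+1},\qquad y=k^{8\kappa+5}.
\]
Since $1/\theta\le\log N\le k$ and $N$ is large, we have $y\ge72\kappa k^2/\delta^2$.

We handle the primes $p\le y$ by Proposition \ref{p-split}. For each $p>y$, we merge the classes modulo $p$ into $m_p=\lfloor p/\kappa_p\rfloor$ groups, each with at least $\kappa_p$ classes, and require a whole group to be avoided. This shrinks the cones $\cA_d$, so it can only lower $\nu_k$. The multiplicative function with $h(p)=1/(m_p-1)$ satisfies $g(p)\le h(p)\le g(p)+O(p^{-2})$.

Now apply Theorem \ref{t-higher} to the merged partitions. We have $\Lambda\ll\theta^{-\kappa}$, so $\delta\Lambda^4\ll\theta$. Also $m_p-1\ge p/(2\kappa)$, so $\psi(p)\ge p/y$, and $\delta^{-2}\le y$. Therefore
\[
\frac N{\nu_k}\le\prod_{p\le y}(1+g(p))\Big(\sum_{e\le y^{1+\omega(e)}\sqrt N}h(e)+O(\theta)\Big),
\]
where $e$ runs over products of primes in $(y,2N]$. Replacing $h$ by $g$ changes the right hand side by $O(G/y)=O(\theta G)$, as we see by comparing the complete Euler products. Put
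\[
\ell(d)=\sum_{p\mid d}\min\Big(1,\frac{\log p}{\log y}\Big).
\]
If $d=d_0e$, with $d_0$ composed of primes up to $y$, then $y^{\ell(d)}=d_0y^{\omega(e)}$. So multiplying out gives
\[
\frac N{\nu_k}\le\sum_{d\le y^{1+\ell(d)}\sqrt N}g(d)+O(\theta G).
\]

The terms with $d\le\sqrt N$ sum to $G$. For $j\ge0$, let $G_j$ be the sum of the terms with $y^j\sqrt N<d\le y^{j+1}\sqrt N$. Lemma \ref{l-short} gives $G_j\ll\theta G$. These terms all have $\ell(d)\ge j-1$, so we can also apply the lemma to $f=2^\ell g$. As $2^{\ell(p)}\le1+\ell(p)$ and $\sum_p\ell(p)g(p)\le\kappa\log(1/\theta)+O(1)$, this gives $G_j\ll2^{-j}\theta^{1-\kappa}G$. Hence
\[
\sum_{j\ge0}G_j\ll\theta G\sum_{j\ge0}\min(1,2^{-j}\theta^{-\kappa})\ll\theta\log(1/\theta)\,G.\qedhere
\]
\end{proof}

This proves the lower bound in Theorem \ref{t-main}(b). The Large Sieve shows that the main term $G$ cannot be improved.

\begin{prop}\label{p-interval}
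If $Z$ is an interval, then $N/\nu_1\ge(1-O(1/\log N))G$.
\end{prop}
\begin{proof}
Here $C_d(n,n')$ is the Ramanujan sum $\sum_{a\in(\ZZ/d)^\times}e^{2\pi ia(n-n')/d}$. The weighted large sieve inequality of Montgomery and Vaughan \cite[Theorem 1]{mv}, applied to the Farey fractions, gives
\[
\sum_{d\le Q}\big(N+\tfrac32dQ\big)^{-1}C_d\preceq I.
\]
With $Q=\sqrt N$, Proposition \ref{p-large} yields $N/\nu_1\ge G-\frac32\sum_{d\le Q}g(d)d/Q$. The last sum is $O(G/\log N)$, as we see by bounding the terms with $d\le\sqrt Q$ trivially and applying Lemma \ref{l-short} to the remaining dyadic ranges.
\end{proof}

Proposition \ref{p-interval} and Corollary \ref{c-first} together prove Theorem \ref{t-main}(a).

\begin{ex}\label{e-random}
Take every $\kappa_p=1$, and let the elements of $Z$ have independent uniform residues modulo the primes up to $N$. Put $z=N/\log^2N$. For a fixed choice of classes modulo the primes $p\le z$, the number of survivors is binomial with mean $(e^{-\gamma}+o(1))N/\log N$. There are $e^{O(z)}$ choices. So by Chernoff's bound, with probability $1-o(1)$ every admissible subset of $Z$ has size at most $(e^{-\gamma}+o(1))N/\log N$. Sifting at random attains this size.
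\end{ex}

\section{Sets for which composite moduli help}\label{s-example}

We return to $\kappa_p=1$ and prove the upper bound in Theorem \ref{t-main}(b). The Large Sieve spends about $kP$ dimensions on $k$ primes of size $P$. We will tie these primes together so that at level $k$ they act as one partition with only slightly more than $P$ parts, without losing their sifting power. A typical modulus has about $\log(1/\theta)$ large prime factors, and we save a power of $k$ on each of them.

\begin{prop}
There are absolute constants $c,\theta_0>0$ such that, if $N$ is large and $(\log N)^{20}\le k=N^\theta\le N^{\theta_0}$, then some set of $N$ integers has
\[
\frac N{\nu_k}\ge\frac12\log N+c\log k\,\log\frac1\theta.
\]
\end{prop}
\begin{proof}
Put $y=k^2$, $\epsilon=(\log N)^{-2}$ and $T=\lceil(\log N)^6\rceil$. We divide the primes into \emph{blocks}. Each prime $p\le y$ is a small block by itself. For each $P=y,2y,4y,\dots$ with $P\le N$, we divide the primes in $(P,2P]$ into large blocks, each with between $k/3$ and $k$ primes. For a block $b$ put
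\[
\sigma_b=1-\prod_{p\in b}\Big(1-\frac1p\Big),\qquad h(b)=\frac{\sigma_b}{1-\sigma_b}=\sum_{1\ne d\subseteq b}\frac1{\phi(d)}.
\]
Large blocks have $k/(12P)\le\sigma_b\le1/2$.

Next we attach a set $\Omega_b$ to each block. For a small block $\{p\}$ take $\Omega_b=\ZZ/p$ and $\rho_b=\sigma_b$. For a large block, take a set $\Omega_b$ of $TP$ points, label each point with independent uniform residues modulo the primes in $b$, and put $\rho_b=(1-\epsilon)\sigma_b$. A given choice of one class modulo each $p\in b$ removes fewer than $\rho_bTP$ points with probability at most
\[
\exp(-\epsilon^2\sigma_bTP/2)\le\exp(-k(\log N)^2/24).
\]
There are at most $(2N)^k$ choices, so we can fix labels for which every choice removes at least $\rho_bTP$ points. For all blocks, $\rho_b/(1-\rho_b)\ge(1-2\epsilon)h(b)$.

Let $\omega_y(d)$ count the prime factors of $d$ above $y$. Put $Q=\sqrt N/k$, and
\[
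\cD=\{d\le N\text{ squarefree}\ :\ d\le Qk^{\omega_y(d)/4}\}.
\]
Let $e(d)$ be the set of blocks containing a prime factor of $d$, and let $\cF=\{e(d):d\in\cD\}$. Extend $h$ multiplicatively to sets of blocks, and put $r(e)=\prod_{b\in e}(|\Omega_b|-1)$. For $p\in b$, the ratio $r(b)/h(b)$ is at most $p^2$ if $b$ is small, and at most $12TP^2/k\le p^2/\sqrt k$ if $b$ is large. Both upper bounds exceed $1$. So for $d\in\cD$ and $e=e(d)$,
\[
r(e)/h(e)\le d^2k^{-\omega_y(d)/2}\le Q^2.
\]
It follows that
\[
r:=\sum_{e\in\cF}r(e)\le Q^2\prod_{p\le2N}\frac p{p-1}\ll\frac{N\log N}{k^2}.
\]

Now choose $N$ independent uniform points $x_1,\dots,x_N$ of $\prod_b\Omega_b$. By the Chinese Remainder Theorem there are $N$ distinct integers whose residues are the labels of these points. Let $Z$ be the set of these integers. Each block gives a partition $Z\to\Omega_b$ which satisfies the hypothesis of Proposition \ref{p-large}, with $d_b$ the set of primes in $b$.

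For each $e\in\cF$, take the $r(e)$ products of orthonormal mean-zero functions on the $\Omega_b$ with $b\in e$. Collect all of these into a vector $F(x)\in\RR^r$. Then $\|F(x)\|^2=r$ for all $x$, $\EE\,F(x)F(x)^T=I$, and $\sum_{e\in\cF}C_e$ is the Gram matrix of the $F(x_i)$. For independent vectors with the first two properties, the matrix Chernoff inequality \cite[Theorem 1.1]{tropp} states that
\[
\Pr\Big[\Big\|\sum_{i\le N}F(x_i)F(x_i)^T\Big\|_{op}\ge(1+\epsilon)N\Big]\le r\exp\Big(-\frac{\epsilon^2N}{3r}\Big).
\]
This is less than $1$, so we can fix $Z$ with $\|\sum_{e\in\cF}C_e\|_{op}\le(1+\epsilon)N$. Each $e\in\cF$ has at most $2\log N$ blocks, and $h(e)=\sum_{e(d)=e}1/\phi(d)$. So Proposition \ref{p-large} gives
\begin{equation}\label{example}
\frac N{\nu_k}\ge\frac{(1-2\epsilon)^{2\log N}}{1+\epsilon}\sum_{d\in\cD}\frac1{\phi(d)}\ge\sum_{d\in\cD}\frac1{\phi(d)}-O(1).
\end{equation}

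It remains to estimate this sum. Put $j=\lfloor\frac14\log_2(1/\theta)\rfloor$ and $Q'=Qk^{j/4}$. For small $\theta_0$ we have $j\ge1$ and $Q'\le N$. A squarefree $d\le Q'$ outside $\cD$ has $d>Q$ and $\omega_y(d)<j$. By Lemma \ref{l-short}, such $d$ have total weight at most
\[
2^j\sum_{Q<d\le Q'}\frac{2^{-\omega_y(d)}}{\phi(d)}\ll2^j\cdot\frac{j\log k}{\log N}\cdot\theta^{1/2}\log N\le\theta^{1/4}j\log k.
\]
Since $\sum_{d\le Q'}1/\phi(d)\ge\log Q'$, we get
\[
\sum_{d\in\cD}\frac1{\phi(d)}\ge\frac12\log N-\log k+\Big(\frac14-O(\theta^{1/4})\Big)j\log k.
\]
Together with \eqref{example}, this proves the claim once $\theta_0$ is small enough.
\end{proof}

This completes the proof of Theorem \ref{t-main}.

\section{The Larger Sieve}\label{s-larger}

To capture Gallagher's Larger Sieve, Brady allows an extra summand $B^0$ in \eqref{proof}, which may be any symmetric matrix with nonnegative entries. A lower bound for this version requires a feasible $A$ whose entries are nonnegative. Our matrices $K[\Gamma]$ need not have this property in general, but they do when $S$ is bounded away from $2$ from below and $\delta$ is small enough.

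\begin{prop}
Let $Z$ be any set of $N$ integers, let every $\kappa_p=1$, and let $k=N^{o(1)}$. Any bound $\lambda$ proved at level $k$ with the help of $B^0$ satisfies
\[
\lambda\ge\Big(\frac{4e^{-\gamma}}{1+\log2}-o(1)\Big)\frac N{\log N},\qquad\text{where }\ \frac{4e^{-\gamma}}{1+\log2}>1.32.
\]
\end{prop}
\begin{proof}
Apply the construction of Theorem \ref{t-higher} to the primes in $(N^{1/4},N]$, with $\delta=1/\log N$. Then $\Lambda=4+o(1)$ and $\psi(p)=p^{1-o(1)}$, so $S=1+\log2+o(1)$.

The inequality $(1-(1+x)^{-1/2})^2\le x$ for $x\ge0$, together with \eqref{vacuum}, gives $\|\one-\Gamma^{1/2}\one\|\le\delta$. Hence $\langle\Gamma^{1/2}w_n,\one\rangle\ge1-\delta\sqrt\Lambda$. Since $1+\log2<2$, it follows from \eqref{diagonal} that for large $N$ each $\Gamma^{1/2}w_n$ makes an angle less than $\pi/4$ with $\one$. These vectors therefore have positive inner products with one another, and $A$ has positive entries.

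We handle the primes up to $N^{1/4}$ with the matrix $A_0$ from Proposition \ref{p-split}. It has nonnegative entries, and $V\sim4e^{-\gamma}/\log N$. Pairing the proof of the bound $\lambda$ with $A\circ A_0$ gives $\lambda\ge VN/(S+o(1))$.
\end{proof}

So even the extended framework cannot reach $N/\log N$ on any set at level $N^{o(1)}$. We do not know whether $B^0$ can lower the constant $2$ on some set at these levels.

\end{document}
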